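# Backdraft: Tight Bounds for Future-Block Auctions under EIP-1559 with Steady Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof-of-stake Ethereum selects its proposers in advance, so a block builder can contract with them before their slots. Mao, Zhang, Venkatakrishnan and Lin proposed such future-block auctions in Flashback. They reported a 20% gain for the builder and left open what an optimal policy or a longer lookahead can earn. We study both questions in a version of their game that includes Ethereum's base fee. One builder can contract $c$ slots ahead, its competitor bids away all profit in the current slot, each proposer proposes once, and users' total fees are exogenous.

We prove that, under any policy proposers accept, the burn and the proposers together keep on average at least the fees of the best-paying $(8/9)^c$ fraction of a target-size block. Under steady demand this bound is tight: a patient builder with no stake and no private order flow takes the rest in a subgame-perfect equilibrium. In another equilibrium no proposer loses anything, and the builder takes a $1-(8/9)^c$ fraction of the burn. This is 11.1% for $c=1$ and 97.7% for $c=32$. If the price elasticity of demand is at most 4.5, the first reward is exactly optimal, and the second is exactly optimal among outcomes that do not hurt proposers.

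## 1 Introduction

The fees paid by Ethereum's users are divided three ways. The protocol burns a base fee, the builder of the block keeps a margin, and the proposer receives the remainder. Competition among builders limits the margin. The burn is protected by the rotation of proposers: whoever lowers the base fee with a small block bears the cost, while later proposers collect the benefit. The base-fee attacks of [3, 4, 5] accordingly rely on a cartel, on farsighted miners, or on a user with gas purchases of its own.

Flashback [1] lets a builder deal with proposers whose slots have not yet arrived. The builder promises valuable private transactions to the next proposer, who commits to publishing its block. In simulations with a default commission of 2%, this builder earns 20% more than its rival. The authors leave the optimal policy open, and suggest that contracting $c>1$ slots ahead may earn more.

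Their model omits the base fee. We show that once it is included, a reservation is valuable even to a builder without private transactions. Suppose a builder holds the base fee low. If it buys each slot when that slot arrives, its competitor bids the whole saving to the proposer. If it negotiates $c$ slots early, it has time to answer a refusal with $c$ full blocks, which raise the base fee by a factor $(9/8)^c$. It can therefore price the slot at a high base fee and build the block at a low one. In equilibrium nobody refuses, and the base fee stays low.

We call this policy Backdraft. Write $R(g)$ for the total fees of the best block of size $g$, where the target size is 1, and $b^*$ for the market-clearing base fee. With one future-block builder, a competitive rival, one-time proposers and exogenous total fees, our contributions are as follows.

- **A lower bound for all policies.** For any demand process and any contracts that proposers accept, the burn and the proposers keep at least $R((8/9)^c)$ per slot on average (Theorem 3).
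- **A matching policy.** Under steady demand, Backdraft earns $R(1)-R((8/9)^c)$ per slot, or $(1-(8/9)^c)b^*$ if proposers must not lose. These values are optimal to within $0.069\,b^*$ for every demand curve, and exactly optimal for regular curves, as defined in §3.1 (Theorem 4). A patient builder obtains them in subgame-perfect equilibria (Theorem 5).
- **A limit on repairs.** Take steady regular demand and any base-fee rule that reads only block sizes and tracks the market price. If the rule can rise by a factor $G$ within $c$ slots, the builder can earn $R(1)-R(1/G)$. This is tight for $1\le G\le(9/8)^c$ (Theorem 6).

## 2 Background

### 2.1 Ethereum

**Lookahead.** Proposers are scheduled in epochs of 32 slots. When the schedule is fixed a full epoch ahead, as specified in EIP-7917 [7], a lookahead of $c=32$ is available in every slot.

**Base fee.** Under EIP-1559 [2], block $t$ has a size $g_t\in[0,2]$, measured in units of the gas target, and burns $b_tg_t$. The base fee $b_t>0$ evolves by
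$$b_{t+1}=b_t\,u(g_t),\qquad u(g)=1+\phi(g-1).\tag{1}$$
Ethereum uses $\phi=1/8$. We allow any $\phi\in(0,1/8]$ and write
$$\lambda=(1+\phi)^{-c}.$$

### 2.2 Builders and Proposers

Ordinarily, builders bid only for the current slot, and its proposer publishes the block with the highest bid. We call this the *spot auction*. A *reservation* is an earlier agreement that binds a proposer to publish one builder's block. Following [1], the *primary* builder can make reservations and the *secondary* builder cannot.

## 3 Model

### 3.1 System Model

**User model.** As in [1], each public transaction offers a fixed total fee and expires in the round in which it arrives. We treat transactions as divisible. The best block of size $g$ in round $t$ collects
$$R_t(g)=\int_0^gP_t(x)\,dx,$$
where the marginal fee $P_t:(0,2]\to[0,\infty)$ is nonincreasing. The curves may be random, with $\mathbf E R_t(2)<\infty$, but they do not depend on the players' moves. Private transactions are added in §6.2.

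Demand is *steady* if $R_t=R$ is a fixed curve and $b_0=b^*:=P(1)>0$. Steady demand is *regular* if $P$ is continuous and $P(g)(7+g)$ is nonincreasing. This covers every continuous curve with price elasticity at most 4.5, meaning that $P(g)g^{2/9}$ is nonincreasing, because $(7+g)g^{-2/9}$ decreases on $(0,2]$.

**Builder model.** A builder may choose any block size. It may add filler transactions of its own, or cover the shortfall of a transaction whose fee is below the base fee. The secondary builder represents a competitive market, so it bids the full net value of its best block:
$$m_t(b)=\max_{0\le g\le2}\{R_t(g)-bg\}.$$
The function $m_t$ is continuous and nonincreasing, with values in $[0,R_t(2)]$. For $x\in(0,2]$ and $y\geq0$, this definition and the concavity of $R_t$ give
$$xy+m_t(y)\ge R_t(x),\quad\text{with equality at }y=P_t(x).\tag{2}$$
Under steady demand and without the primary builder, every block has size 1, burns $b^*$, and pays its proposer $m(b^*)=R(1)-b^*$.

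The primary builder has working capital but no stake. In round $t$, before block $t$ is built, it may negotiate with proposers $t,\dots,t+c$. We allow any negotiation procedure, including random offers, side payments and contingent contracts.

**Proposer model.** Each slot has a different, risk-neutral proposer. Proposer $s$ makes no move before round $s-c$. It can always *stay out*, which means ignoring the primary builder and publishing the secondary builder's block for $m_s(b_s)$.

**Reward model.** Let $U_t$ be the net amount that proposer $t$ receives, whenever it is paid. We assume that $U_t$ is integrable. The primary builder's reward for slot $t$ is
$$V_t=R_t(g_t)-b_tg_t-U_t.$$

### 3.2 Problem Statement

A strategy profile is *voluntary* if no proposer gains in expectation by switching to staying out. Every Nash equilibrium is voluntary. So is every profile in which the builder commits to a policy and the proposers respond optimally.

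Let $\Pi_c$ be the supremum of $\limsup_T\frac1T\sum_{t<T}\mathbf EV_t$ over all negotiation procedures and voluntary profiles. Flashback is meant to benefit proposers as well. Under steady demand we therefore also define $\Pi_c^+$, the same supremum subject to
$$\liminf_T\frac1T\sum_{t<T}\mathbf EU_t\ge m(b^*).$$
Our goal is to determine $\Pi_c$ and $\Pi_c^+$.

## 4 Backdraft Builder Design

In this section demand is steady and $c\ge1$.

### 4.1 Bidding and Building

Backdraft needs only a simple procedure. Round $t$ has three steps.

1. Proposer $t+c$ decides whether to come forward.
2. If it does, the builder may offer a price $p\ge0$ for slot $t+c$, payable in that slot. The proposer signs or refuses.
3. The builder chooses $g_t$. It pays the agreed price if slot $t$ is reserved, and otherwise matches the spot bid $m(b_t)$.

Ties in the spot auction go to the primary builder. Step 3 includes the option of not bidding, which is equivalent to paying $m(b_t)$ and building the secondary builder's block. A proposer $s\ge c$ who has no contract after step 2 of round $s-c$ is a *holdout*.

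The policy has one parameter, a ceiling $y\ge b_0$.

**Bidding policy.** Offer proposer $t+c$ the price $m(\min\{y,\,b_t/\lambda\})$.

**Building policy.** If one of the proposers $t+1,\dots,t+c$ is a holdout, set the goal to $y$. Otherwise set it to $\lambda y$. Choose the size $g_t$ that brings $b_{t+1}$ closest to the goal.

**Lemma 1.** *Suppose the builder follows Backdraft. There is a constant $N=N(c,\phi,y,b_0)$ such that the following hold, whichever proposers sign.*

1. *For all $t$, $\min\{b_0,\lambda y\}\le b_t\le y$.*
2. *If proposer $t+c$ is a holdout, then $b_{t+c}=\min\{y,b_t/\lambda\}$.*
3. *If all proposers after $t+c$ sign, then $b_s=\lambda y$, $g_s=1$ and $U_s=m(y)$ for all $s\ge t+N$.*

(Proof in Appendix A)

By part 2, a holdout receives exactly the price it would have received by signing. The profile in which everyone signs is therefore voluntary. Adding any $\varepsilon>0$ to the offers makes signing strictly better. By part 3, the builder eventually earns, in every slot,
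$$\pi(y)=R(1)-\lambda y-m(y).$$
From then on the blocks contain the same transactions as they would without the primary builder.

### 4.2 The Ceiling $y$

Two ceilings are of interest. By (2),
$$\pi(P(\lambda))=R(1)-R(\lambda)\ \ge\ (1-\lambda)b^*=\pi(b^*)>0.\tag{3}$$
With $y=b^*$, the builder's only threat is to restore the usual base fee. No proposer then receives less than $m(b^*)$, whether or not it signs.

For example, take $c=1$, $\phi=1/8$ and $y=b^*$. The first block has size $1/9$ and lowers the base fee to $8b^*/9$. All later blocks have size 1. Each later proposer accepts its usual reward, because one full block would otherwise restore $b^*$ before its slot. The builder keeps $b^*/9$ per slot.

## 5 Analysis

### 5.1 Proposer and Builder Rewards

The builder has only $c$ blocks in which to react to a proposer's decision. This puts a floor under the price of each slot.

**Lemma 2.** *In every voluntary profile, for all $t\geq 0$,*
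$$\mathbf EU_t\ge0\qquad\text{and}\qquad\mathbf EU_{t+c}\ge\mathbf E\,m_{t+c}(b_t/\lambda).$$

(Proof in Appendix B)

A lower base fee now thus means a more expensive slot $c$ rounds later. Adding the two costs gives the lower bound.

**Theorem 3.** *For every demand process, every voluntary profile and every $T\ge c$,*
$$\sum_{t<T}\mathbf E[b_tg_t+U_t]\ \ge\ \sum_{t=c}^{T-1}\mathbf ER_t(\lambda)-\frac{b_0}{\phi}.$$
*Under steady demand with $c\ge1$, Backdraft with $y=P(\lambda)$ attains $b_tg_t+U_t=R(\lambda)$ for all large $t$.*

(Proof in Appendix B)

To bound the builder's reward we must also bound the fees it collects. Under rule (1), oscillating block sizes can average slightly more than 1 [6]. The possible gain is at most
$$\Delta=\max_{0\le g\le2}\Big\{R(g)-R(1)-\frac{b^*}{\phi}\ln u(g)\Big\}.$$

**Theorem 4.** *Under steady demand $\Pi_0=0$, and for $c\ge1$,*
$$R(1)-R(\lambda)\le\Pi_c\le R(1)-R(\lambda)+\Delta,$$
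$$(1-\lambda)b^*\le\Pi_c^+\le(1-\lambda)b^*+\Delta.$$
*Always $\Delta\le0.069\,b^*$, and $\Delta=0$ if demand is regular.*

(Proof in Appendix C)

For regular demand, no negotiation procedure or online optimization improves on Backdraft. Each additional slot of lookahead strictly increases both optima.

### 5.2 Equilibrium Analysis

Raising the base fee against a holdout is costly, so a proposer might doubt that the builder will do it. We now drop any assumption that the builder can commit to its policy. Consider the game of §4.1 with publicly observed moves, in which the builder maximizes $\sum_t\delta^tV_t$ for a discount factor $\delta<1$.

**Theorem 5.** *Let demand be steady, $c\ge1$, $y\ge b^*$ and $\pi(y)>0$. For all $\delta$ sufficiently close to 1, there is a subgame-perfect equilibrium on whose path the builder follows Backdraft and every proposer $s\ge c$ signs.*

(Proof in Appendix D)

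By (3), this covers both ceilings of §4.2. The enforcement resembles the one suggested in [1]: if the builder ever departs from its policy, proposers stop coming forward. The equilibrium is not unique. The proof also constructs one in which nobody contracts.

### 5.3 Other Base-Fee Rules

We next ask whether a different update rule would protect the burn. A *rule* sets $b_t>0$ as an arbitrary function of $g_0,\dots,g_{t-1}$. For $\theta>0$, its *$\theta$-run* is the sequence of blocks produced by the secondary builder alone when the fee curve is $\theta R$.

The rule *tracks the market* if $b_t\to\theta b^*$ and $g_t\to1$ in every $\theta$-run. It has *response at least $G$* if, in every $\theta$-run, the first $t$ blocks can be followed by some $c$ blocks that produce a base fee $y_t$ in slot $t+c$, with $\liminf_t y_t/b_t\ge G$.

**Theorem 6.** *Let demand be steady and regular, and let $c\ge1$.*

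1. *Under any rule that tracks the market and has response at least $G\ge1$,*
$$\Pi_c\ge R(1)-R(1/G)\ge(1-1/G)\,b^*.$$
2. *For $1<G\le(9/8)^c$, rule (1) with $\phi=G^{1/c}-1$ meets these conditions and has $\Pi_c=R(1)-R(1/G)$.*
3. *Any rule that fixes $b_{t+c}$ before round $t$ has $\Pi_c=0$. One such rule that tracks the market is $b_{t+c+1}=b_tu(g_t)$, with $b_0=\dots=b_c$.*

(Proof in Appendix E)

A tracking rule can therefore deny the builder a profit only if, from steady state, it cannot raise the base fee by a fixed factor above 1 within the lookahead.

## 6 Evaluation

### 6.1 Numerical Values

Suppose $\Lambda$ units of gas arrive in each round, with exponentially distributed fees of mean $\mu$ per unit. For $2\le\Lambda\le180$, the curve $P(g)=\mu\ln(\Lambda/g)$ is regular, since $\ln(\Lambda/g)\le1+7/g$ on $(0,2]$.

As an illustration, take $\phi=1/8$ and $\Lambda=e^4$, so that 80% of fees are ordinarily burned. Then $R(g)=\mu g(5-\ln g)$, and Theorem 4 gives the values below. The first row is the same for every regular curve.

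| Lookahead $c$ | 1 | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
| $\Pi_c^+$ as a share of the usual burn | 11.1% | 21.0% | 37.6% | 61.0% | 84.8% | 97.7% |
| $\Pi_c^+$ as a share of all fees | 8.9% | 16.8% | 30.1% | 48.8% | 67.8% | 78.2% |
| $\Pi_c$ as a share of all fees | 9.0% | 17.3% | 31.7% | 53.7% | 79.1% | 96.0% |

For comparison, the simulated builder of [1] keeps its 2% commission on public transactions.

These values assume that users keep offering the same total fees when the base fee falls, as they approximately do in the attack of [4]. The motivation is that blocks stay at the target size, so space is no less scarce. The gain $(1-\lambda)b^*$ does not require anyone to pay above the market-clearing price, since (3) also applies to the curve $\min\{P,b^*\}$. We do not model strategic bidding by users.

### 6.2 Variations of the Model

The results in this subsection concern voluntary profiles with $c\ge1$.

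**No filler, and proposers who never sell.** The builder profits even if every included transaction must pay its own base fee. For regular demand, let $d(b)$ be the size of the secondary builder's block and let $\Phi(b)=b\,u(d(b))$. The restriction is then $g_t\le d(b_t)$. Write $\Phi^c$ for the $c$-th iterate of $\Phi$.

**Proposition 7.** *For steady regular demand under this restriction,*
$$\Pi_c=\sup_{0<\beta\le b^*}\{R(1)-\beta-m(\Phi^c(\beta))\}.$$
*This value is positive and tends to $b^*$ as $c\to\infty$.*

*Suppose in addition that a known set of slots, of density $\eta<1/2$, always goes to the secondary builder. For each $\beta\in(0,b^*]$, the primary builder can still earn at least*
$$(1-2\eta)(R(1)-\beta)-(1-\eta)\,m(\Phi^c(\beta)).$$

(Proof in Appendix F)

**Private flow and commissions.** We now restore these two features of [1]. In each round the primary and secondary builders receive independent private flows of negligible size, with mean values $\mu_1$ and $\mu_2$, revealed on arrival. The secondary builder keeps a fraction $r$ of its block's net value, and its bid is visible.

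**Proposition 8.** *With steady public demand,*
$$\mu_1-\mu_2\ \le\ \Pi_c-\big(R(1)-R(\lambda)\big)\ \le\ \Delta+\mu_1+r\big(R(\lambda)+\mu_2\big).$$
*The upper bound holds even if the primary builder can defer private transactions.*

(Proof in Appendix G)

**Random demand.** The least possible total of burn and proposer rewards can also be found exactly when demand is noisy.

**Proposition 9.** *Let the curves $R_t$ be i.i.d., each revealed in its own round, and put $\bar m(y)=\mathbf Em_0(y)$. Over voluntary profiles, the infimum of $\liminf_T\frac1T\sum_{t<T}\mathbf E[b_tg_t+U_t]$ is*
$$\inf_{y>0}\{\lambda y+\bar m(y)\}.$$
*It is approached with blocks that eventually have size 1, and it tends to 0 as $c\to\infty$.*

(Proof in Appendix G)

## 7 Related Work

### 7.1 Base-Fee Manipulation

Lowering the base fee with small blocks is an idea already discussed in EIP-1559 [2]. Roughgarden [3] establishes incentive guarantees for myopic miners and examines a cartel of all miners. Azouvi et al. [4], the closest work to ours, show under steady demand that a miner with a share of roughly 20% can profit. They also consider a user who bribes a miner. Hougaard and Pourpouneh [5] likewise study farsighted miners.

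Our builder has neither stake nor demand of its own, and our proposers have no interest in later blocks. We know of no earlier bound on the diverted fees in terms of the lookahead.

The telescoping sum of logarithms in Appendix C comes from Leonardos et al. [6]. Landis and Schwartzbach [8] study threats enforced by smart contracts within a single fee auction. Berger, Felten and Fritsch [9] study revenue-minimizing gas schedules under the exponential update rule.

### 7.2 Future-Block Auctions

The reservation contract and the two-builder setting are from Flashback [1]. Jensen et al. [12] study value extraction across consecutive blocks. Pai and Resnick [10] show that selling proposal rights ahead of time favors the strongest builder. Wang et al. [11] study how private order flow concentrates the builder market.

### 7.3 Contracts and Repeated Games

Lowering an agent's price by worsening its outside option is a standard idea in contracting with externalities [13, 14]. Winzer et al. [17] use advance commitments from miners in censorship attacks. Here the protocol limits how far the outside option can fall, and that limit determines the optimum.

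Theorem 5 uses a trigger strategy between long-run and short-run players [15]. The reason proposers stay silent in its punishment phase is the hold-up argument of Diamond [16].

## 8 Conclusion

Once the base fee is included, a future-block builder can earn far more than a commission. In our model with steady regular demand, its best reward under Ethereum's rule is exactly $R(1)-R((8/9)^c)$. It can divert a $1-(8/9)^c$ fraction of the burn at no cost to proposers. Fixing each base fee before that slot's proposer can negotiate removes the gain. We leave open the effects of several competing future-block builders, of staking pools that act across slots, and of strategic users.

## Appendix A. Proof of Lemma 1

The fee $b_{t+1}$ lies between $b_t$ and the current goal. Both goals and $b_0$ lie in $[\min\{b_0,\lambda y\},y]$, which proves part 1.

If proposer $t+c$ is a holdout, the goal is $y$ in each round $s=t,\dots,t+c-1$. Since $b_s\le y$, in these rounds $b_{s+1}=\min\{y,(1+\phi)b_s\}$. Iterating proves part 2.

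For part 3, the goal is $\lambda y$ from round $t+c$ on. Each round either reaches this goal or moves $\ln b$ toward $\ln(\lambda y)$ by at least $\ln(1+\phi)$, because $1-\phi\le1/(1+\phi)$. By part 1, the goal is reached within
$$n=\big\lceil\log_{1+\phi}\big(y/\min\{b_0,\lambda y\}\big)\big\rceil$$
rounds. All later blocks have size 1, and all later offers equal $m(y)$. Offers fall due after $c$ rounds, so $N=2c+n$ suffices. ∎

## Appendix B. Proofs of Lemma 2 and Theorem 3

**Lemma 2.** Staying out pays a nonnegative amount, so $\mathbf EU_t\ge0$.

Suppose proposer $t+c$ switches to staying out. Run the original and the modified profile with the same demand and the same random choices. This proposer has no move before round $t$, so the two runs have the same $b_t$.

Each block raises the base fee by a factor of at most $1+\phi$. In the modified run, the base fee in slot $t+c$ is therefore at most $b_t/\lambda$, and the proposer receives at least $m_{t+c}(b_t/\lambda)$. In a voluntary profile this switch is not profitable in expectation, which proves the claim. ∎

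**Theorem 3.** Rule (1) can be written as $b_tg_t=b_t+(b_{t+1}-b_t)/\phi$. Hence
$$\sum_{t<T}b_tg_t=\sum_{t<T}b_t+\frac{b_T-b_0}{\phi}.\tag{4}$$
Lemma 2 and (2), with $x=\lambda$ and $y=b_t/\lambda$, give
$$\mathbf E[b_t+U_{t+c}]\ge\mathbf ER_{t+c}(\lambda).$$
Sum over $t<T-c$ and apply (4). The terms left over are $\mathbf Eb_t$ for $T-c\le t<T$, $\mathbf EU_t$ for $t<c$, and $\mathbf Eb_T/\phi$. All are nonnegative, so the bound follows.

Under Backdraft, Lemma 1 gives $b_tg_t+U_t=\lambda y+m(y)$ for large $t$. For $y=P(\lambda)$ this equals $R(\lambda)$ by (2). ∎

## Appendix C. Proof of Theorem 4

If $c=0$, then $\mathbf EV_t\le\mathbf E[m(b_t)-U_t]\le0$ by Lemma 2, and abstaining earns 0. For $c\ge1$, the lower bounds follow from Lemma 1 and (3).

**Upper bounds.** By the definition of $\Delta$,
$$R(g_t)\le R(1)+\Delta+\frac{b^*}{\phi}\ln\frac{b_{t+1}}{b_t}.$$
Sum this inequality, subtract (4), and use $b_0=b^*$:
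$$\sum_{t<T}\big(R(g_t)-b_tg_t\big)\le T(R(1)+\Delta)-\sum_{t<T}b_t+\frac{b^*}{\phi}\Big(\ln\frac{b_T}{b^*}-\frac{b_T}{b^*}+1\Big).$$
Since $\ln z\le z-1$, every sequence of blocks satisfies
$$\sum_{t<T}\big(R(g_t)-b_tg_t\big)\le T(R(1)+\Delta)-\sum_{t<T}b_t.\tag{5}$$

Fix $x\in[\lambda,1]$. By (2), $m(b_t/\lambda)\ge R(x)-xb_t/\lambda$. Lemma 2 then gives
$$\mathbf E\Big[b_t+\frac\lambda xU_{t+c}\Big]\ge\frac\lambda xR(x).$$
Sum over $t<T-c$, combine with (5), and discard the nonnegative leftover terms as in Appendix B:
$$\sum_{t<T}\mathbf EV_t\le T(R(1)+\Delta)-(T-c)\frac\lambda xR(x)-\Big(1-\frac\lambda x\Big)\sum_{t<T}\mathbf EU_t.$$
Taking $x=\lambda$ gives the bound on $\Pi_c$. Taking $x=1$ gives
$$\Pi_c^+\le(1-\lambda)\big(R(1)-m(b^*)\big)+\Delta=(1-\lambda)b^*+\Delta.$$

**The size of $\Delta$.** Concavity gives $R(g)-R(1)\le b^*(g-1)$, so
$$\frac{\Delta}{b^*}\le\max_{|z|\le1}\Big\{z-\frac{\ln(1+\phi z)}{\phi}\Big\}.$$
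The expression is convex in $z$. It is nondecreasing in $\phi$, because $\ln(1+\phi z)$ is concave in $\phi$ and vanishes at $\phi=0$. Its maximum is therefore at most
$$\max\{8\ln(8/7)-1,\ 1-8\ln(9/8)\}<0.069.$$

Now suppose demand is regular. For $\phi\le1/8$ the ratio $u(g)/(7+g)$ is nonincreasing, so $P(g)u(g)$ is nonincreasing. The function maximized in the definition of $\Delta$ has derivative $(P(g)u(g)-b^*)/u(g)$. This is nonnegative for $g\le1$ and nonpositive for $g\ge1$. The maximum is thus attained at $g=1$, and $\Delta=0$. ∎

## Appendix D. Proof of Theorem 5

The profile has two phases. In the *normal phase*, the builder follows Backdraft, and proposers come forward and sign. The builder's first departure from Backdraft immediately starts the *fallback phase*, which lasts forever. A proposer's deviation does not change the phase.

**Fallback strategies.** No proposer comes forward.

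In step 3 of round $t$, the builder maximizes $\sum_{s=t}^{t+c}\delta^sV_s$ over $(g_t,\dots,g_{t+c})\in[0,2]^{c+1}$, assuming no further reservations. It plays the first coordinate of a maximizer, which exists by continuity. Agreed prices are constants in this problem, so we fix a maximizer that depends only on $t$, $b_t$ and the set of reserved slots.

If proposer $t+c$ has nevertheless come forward, let $q$ be the spot payment it would receive under these strategies by not signing. It signs exactly when the offer is at least $q$. The builder offers $q$ or makes no offer, whichever gives it the higher payoff.

**Optimality in the fallback phase.** An unreserved slot gives the builder $V_s\le0$, and $V_s=0$ is attainable at every base fee. Later proposers stay silent whatever the builder does. The finite maximization above therefore has the same value as the builder's infinite-horizon problem. Solving it again in each round attains this value, since no reservations remain after $c+1$ rounds.

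The signing rule is optimal by the definition of $q$. For the builder, an offer below $q$ is equivalent to no offer, and an offer above $q$ is worse than offering $q$. A proposer who comes forward thus receives exactly $q$. Silence leaves the same base fee and reserved slots as a refusal, so it also pays $q$ and is optimal.

**Optimality in the normal phase.** By Lemma 1(2), a proposer gains nothing by staying silent or by refusing the prescribed offer. Any other offer starts the fallback phase, whose signing rule then applies.

Consider a move of the builder in round $t$, after any history in the normal phase. Put $L=2y+R(2)$. If the builder keeps following Backdraft, each block burns at most $2y$ and each proposer receives at most $R(2)$. Hence $V_s\ge-L$ in every round. By Lemma 1(3), the builder's payoff, discounted to round $t$, is at least
$$-NL+\frac{\delta^N\pi(y)}{1-\delta}.$$

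If it deviates now, it never holds a reservation beyond slot $t+c$. Its payoff is then at most $(c+1)R(2)$, whatever it does later. Since $\pi(y)>0$, following Backdraft is better once $\delta$ is close enough to 1, and the threshold does not depend on the history. Any strategy that changes the play has a first deviation, so no such strategy is profitable. ∎

## Appendix E. Proof of Theorem 6

We first record how rule (1) behaves when only the secondary builder is active.

**Lemma 10.** *For regular demand and $b>0$, the maximizer $d(b)$ of $R(g)-bg$ is unique, continuous and nonincreasing, and $d(b)-1$ has the sign of $b^*-b$. The map $\Phi(b)=b\,u(d(b))$ is continuous and nondecreasing, and its iterates converge to $b^*$ from every $b>0$.*

*Proof.* Appendix C shows that $Pu$ is nonincreasing, so $P$ is strictly decreasing wherever it is positive. Thus $d$ is the inverse of $P$, truncated to $[0,2]$. This proves the claims about $d$.

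Where $0<d(b)<2$, we have $\Phi(b)=P(d(b))\,u(d(b))$, which is nondecreasing in $b$. Elsewhere $\Phi(b)=(1\pm\phi)b$. By continuity, $\Phi$ is nondecreasing throughout. Since $\Phi(b)-b$ has the sign of $b^*-b$, the iterates move monotonically toward $b^*$ without crossing it. Their limit is a positive fixed point, and hence equals $b^*$. ∎

**Part 1.** Put $y=P(1/G)$ and choose $\theta$ with $\theta b^*=y/G$. The builder buys the first $c$ slots in the spot auction and copies the block sizes of the $\theta$-run. The rule reads only sizes, so the base fees also match that run.

In round $t$ the builder offers proposer $t+c$ the price $m(y_t)$. If that proposer is the first not to sign, the builder produces the $c$ blocks that lead to $y_t$ and then withdraws. Each proposer is indifferent between signing and staying out, so the profile in which all sign is voluntary.

Along this profile $R(g_t)-b_tg_t\to R(1)-y/G$. Also $\liminf y_t\ge y$, so $\limsup m(y_t)\le m(y)$. By (2), the long-run reward is at least
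$$R(1)-y/G-m(y)=R(1)-R(1/G)\ge(1-1/G)b^*.$$

**Part 2.** Each curve $\theta R$ is regular, so Lemma 10 shows that rule (1) tracks the market. A sequence of $c$ full blocks multiplies the base fee by $G$. Theorem 4 with $\lambda=1/G$ gives the equality.

**Part 3.** In the proof of Lemma 2, the two runs now have the same $b_{t+c}$. Hence $\mathbf EU_{t+c}\ge\mathbf Em(b_{t+c})$ and $\mathbf EV_{t+c}\le0$. Abstaining earns 0. The stated rule interleaves $c+1$ copies of rule (1), each of which converges by Lemma 10. ∎

## Appendix F. Proof of Proposition 7

**Upper bound.** The restriction gives $b_{t+1}\le\Phi(b_t)$. By Lemma 10, every run satisfies $b_t\le b^*$ and $b_{t+c}\le\Phi^c(b_t)$. The proof of Lemma 2 then gives $\mathbf EU_{t+c}\ge\mathbf Em(\Phi^c(b_t))$. Therefore
$$\mathbf E[b_t+U_{t+c}]\ge\inf_{0<\beta\le b^*}\{\beta+m(\Phi^c(\beta))\}.$$
Summing and applying (5) with $\Delta=0$ proves the upper bound.

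**Construction.** We treat all $\eta\in[0,1/2)$ together. Fix $\beta$. The builder offers each available proposer $t+c$ the price $m(\Phi^c(b_t))$. While such a proposer is a pending holdout, the builder produces the secondary builder's blocks. Otherwise, in each available slot, it moves the base fee as close to $\beta$ as possible. It buys the available slots before slot $c$ in the spot auction, at bounded total cost.

The base fee stays in $[\beta,b^*]$. Moving toward $\beta$ uses sizes at most $1\le d(b_t)$, so the restriction is respected. A holdout faces exactly $\Phi^c(b_t)$, so the profile in which all available proposers sign is voluntary.

Along this profile, put $\ell_t=\lceil\log_{1+\phi}(b_t/\beta)\rceil\ge0$. An unavailable slot raises $\ell_t$ by at most 1. An available slot with $b_t>\beta$ lowers it by at least 1, and one with $b_t=\beta$ leaves it unchanged. Among the first $T$ slots, at most $\ell_0+\eta T+o(T)$ available slots therefore have $b_t>\beta$. In these slots $R(g_t)-b_tg_t\ge0$.

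The other available slots number at least $(1-2\eta)T-o(T)$, and each yields $R(1)-\beta$ before the proposer is paid. Every reservation costs at most $m(\Phi^c(\beta))$. This proves the second claim, and $\eta=0$ gives the matching lower bound in the first.

**Positivity and limit.** Take $\beta\in(b^*/(1+\phi),b^*)$ and put $z=\Phi(\beta)\in(\beta,b^*]$. Since $m(b^*)\ge R(d(z))-b^*d(z)$ and $d(z)\le d(\beta)$,
$$m(\Phi^c(\beta))\le m(z)\le m(b^*)+d(\beta)(b^*-z).$$
Using $z-\beta=\phi\beta(d(\beta)-1)$, we obtain
$$\Pi_c\ge z-\beta-(d(\beta)-1)(b^*-z)\ge(d(\beta)-1)\big((1+\phi)\beta-b^*\big)>0.$$

Finally, $\Phi^c(\beta)\le b^*$ implies $\Pi_c\le b^*$. For each fixed $\beta\in(0,b^*]$, Lemma 10 gives $R(1)-\beta-m(\Phi^c(\beta))\to b^*-\beta$. Letting $\beta\to0$ proves the limit. ∎

## Appendix G. Proofs of Propositions 8 and 9

**Proposition 8.** Run Backdraft with $y=P(\lambda)$ and with offers
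$$(1-r)\big(m(\min\{y,b_t/\lambda\})+\mu_2\big).$$
In unreserved slots, match the secondary builder's bid. By Lemma 1(2), each offer equals a holdout's expected payment, so the profile is voluntary. The builder includes all its private transactions, and its long-run reward is
$$R(1)+\mu_1-\lambda y-(1-r)(m(y)+\mu_2)\ge R(1)-R(\lambda)+\mu_1-\mu_2.$$

For the upper bound, the proof of Lemma 2 gives $\mathbf EU_{t+c}\ge(1-r)(\mathbf Em(b_t/\lambda)+\mu_2)$. By (2),
$$\mathbf E[b_t+U_{t+c}]\ge(1-r)(R(\lambda)+\mu_2).$$
Private transactions add at most $T(\mu_1+\mu_2)$ in expectation to the first $T$ blocks, however they are scheduled. The secondary builder's reward is nonnegative. Inequality (5) now gives
$$\Pi_c\le R(1)+\Delta+\mu_1+\mu_2-(1-r)(R(\lambda)+\mu_2),$$
which is the stated bound. ∎

**Proposition 9.** The fee $b_t$ is independent of $R_{t+c}$. Lemma 2 therefore gives
$$\mathbf E[b_t+U_{t+c}]\ge\mathbf E[b_t+\bar m(b_t/\lambda)]\ge\inf_{y>0}\{\lambda y+\bar m(y)\}.$$
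Summing and using (4) proves the lower bound.

Conversely, fix $y>0$. The builder buys slots in the spot auction and leaves them empty until the base fee is at most $y$. It then runs Backdraft with $\bar m$ in place of $m$ in its offers. The statements of Lemma 1 about base fees and sizes use only that the starting fee is at most $y$. Each offer thus equals a holdout's expected payment, and eventually $g_t=1$ and $b_tg_t+U_t=\lambda y+\bar m(y)$.

For the limit, any maximizer of $R_0(g)-yg$ has $g\le R_0(2)/y$. Hence $m_0(y)\to0$ as $y\to\infty$, and $\bar m(y)\to0$ by dominated convergence. Taking $y=\lambda^{-1/2}$ shows that the infimum tends to 0 as $c\to\infty$. ∎
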